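\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\per}{per}

\title{\bf Unbiased estimation of inequality in gamma mixture populations: impossibility and optimal sampling designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sample Gini coefficient is biased for gamma mixture populations. We prove that no change of estimator or of index removes this bias: no Lorenz-consistent, lower semicontinuous index that is finite and non-constant on gamma mixtures has an unbiased estimator based on a random sample of fixed size. If each draw may be weighted by a prescribed function of income, a bounded index can be estimated without bias only when some draw is unweighted and another is length-biased. For the Gini coefficient this condition is also sufficient, for all populations with finite mean, and we give the best unbiased estimator. We then find the exact minimax mean squared error over all such designs with $n$ draws and all estimators. It equals $1/\{4(1+\sqrt{\lfloor n/2\rfloor})^2\}$, and for even $n$ the only optimal design is half unweighted and half length-biased. For adaptive designs the minimax error is asymptotic to $256/(729n)$, and one exactly unbiased two-stage procedure is first-order optimal at every population.
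\end{abstract}

\section{Introduction}

The Gini coefficient is the usual summary of inequality in incomes, land holdings and firm sizes. It is often computed from small samples, and its bias can then distort comparisons between groups \citep{Deltas2003,Davidson2009}. The common remedy is the adjusted estimator of \citet{Deltas2003},
\begin{align}\label{deltas}
\widehat G=\frac{\sum_{1\leqslant i<j\leqslant n}|X_i-X_j|}{(n-1)\sum_{i=1}^nX_i}.
\end{align}
\citet{Baydil2025} proved that $\widehat G$ is exactly unbiased for gamma populations, and \citet{VSQa} obtained the same property for a large class of indices.

Populations made of several economic classes are better described by gamma mixtures \citep{Chotikapanich2008}. \citet{VS2025} showed that $\widehat G$ is biased for gamma mixtures with a common rate, computed the bias, and proposed subtracting an estimate of it. Bias formulas have since been found for the $m$th Gini index \citep{VSQb} and for general normalized scale-invariant indices \citep{VQ2026}. Each of these results concerns a specified estimator. They do not tell us whether the bias is due to the estimator, to the index or to the way the sample is drawn.

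In this paper we show that it is due to the sampling, and we determine how one should sample. Our starting point is an identity that \citet{VS2025} use for computation, which expresses the Gini coefficient through one ordinary and one length-biased observation. Both kinds of observation occur in practice. Choosing a farm from a list gives the first, and choosing the farm that contains a random point of farmland gives the second. We allow every draw to be weighted by a function of income and prove the following.
\begin{enumerate}
\item No inequality index, in the sense of Definition \ref{def-index}, can be estimated without bias from an ordinary sample of a gamma mixture. For a bounded index, a fixed design must contain both an ordinary and a length-biased draw (Theorem \ref{main}). For the Gini coefficient these two draws suffice (Theorem \ref{umvu}).
\item Dividing the draws equally between the two kinds is exactly minimax among all fixed designs, at every sample size (Theorem \ref{minimax}). An analogous result holds for a multivariate Gini coefficient (Theorem \ref{multi}).
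\item Choosing the weights adaptively lowers the minimax risk by the asymptotic factor $512/729$, and this gain is compatible with exact unbiasedness (Theorem \ref{adaptive}).
\end{enumerate}

Several ingredients are classical. The sampling model is that of \citet{Vardi1982,Vardi1985}, whose large-sample theory for a given design is due to \citet{GVW1988}. \citet{HajekKang2022} study a functional equivalent to the Gini coefficient in the two-sample case with known mean. The idea that one size-biased draw makes a ratio estimator unbiased belongs to \citet{Lahiri1951} and \citet{Midzuno1952}, and the use of polynomials to study unbiasedness belongs to \citet{Halmos1946}. Theorem \ref{umvu} combines these ideas with the Rao--Blackwell theorem. The shrinkage in Theorem \ref{minimax} is that of \citet{HL1950}. Sampling in proportion to an absolute influence function is the familiar optimum in importance sampling \citep{Hesterberg1988}. To our knowledge, the necessity theorem, the optimality results over all designs and the uniformly optimal unbiased procedure are new.

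The paper is arranged as follows. Section \ref{sec:02} contains definitions and auxiliary results. Section \ref{sec:03} proves the necessity theorem. Sections \ref{sec:04} and \ref{sec:05} treat fixed and adaptive designs. Section \ref{sec:06} works through an example, and Section \ref{sec:07} concludes.

\section{Preliminary results and definitions}\label{sec:02}

Let $\cP$ be the set of distributions $F$ on $(0,\infty)$ with finite mean $\mu=\mu_F$. The Lorenz curve of $F$ is $L_F(p)=\mu^{-1}\int_0^pF^{-1}(u)\dd u$, and its Gini coefficient is
\[
G=G(F)=\frac1{2\mu}\iint|x-y|\dd F(x)\dd F(y)=1-2\int_0^1L_F(p)\dd p .
\]
The length-biased distribution is ${\rm d}F^*(x)=x\dd F(x)/\mu$. When a functional on $\cP$ is applied to a non-zero finite measure, the measure is first normalized. We write $H_\alpha$ for the gamma distribution with shape $\alpha$ and rate $1$, and $\cG$ for the set of finite gamma mixtures whose components share a rate, which may be any positive number.

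\begin{definition}\label{def-index}
An \emph{inequality index} is a map $I:\cP\to[0,\infty]$ such that
\begin{enumerate}
\item[(I1)] $I(F)\geqslant I(K)$ whenever $L_F\leqslant L_K$;
\item[(I2)] $\liminf_j I(F_j)\geqslant I(F)$ whenever $L_{F_j}\to L_F$ pointwise;
\item[(I3)] $I$ is finite and not constant on $\cG$.
\end{enumerate}
\end{definition}

Condition (I1) expresses scale invariance and the Pigou--Dalton transfer principle \citep{Atkinson1970}. The Gini, $m$th Gini, Hoover and Atkinson indices are bounded examples. The Theil index, the mean logarithmic deviation and the coefficient of variation are unbounded examples.

\begin{definition}
A \emph{weight} is a Borel function $w$ on $(0,\infty)$ with $0<w(x)\leqslant C(1+x)$ for some constant $C$. Put $Z_w(F)=\int w\dd F$. A draw with weight $w$ has distribution $w\dd F/Z_w(F)$. It is \emph{ordinary} if $w$ is constant and \emph{length-biased} if $w$ is proportional to $x$.

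A \emph{fixed design} consists of $n$ independent draws with prescribed weights $w_1,\ldots,w_n$. In an \emph{adaptive design}, $w_i$ may depend measurably on the earlier observations and on an independent random seed. An estimator is a measurable function of the observations and, in the adaptive case, of the seed.
\end{definition}

The growth condition ensures that a design is defined for every $F\in\cP$. The constants $Z_{w_i}(F)$ are not observed.

The first equality below is the length-biased representation of \citet{VS2025}.

\begin{proposition}\label{identities}
If $X\sim F$ and $X^*\sim F^*$ are independent, then
\begin{align}\label{id}
G=\E[\sgn(X^*-X)]=\E\left[\frac{|X^*-X|}{X^*+X}\right].
\end{align}
If $F=\pi_0F_0+\pi_1F_1$, with income shares $\pi_i^*=\pi_i\mu_{F_i}/\mu$, then
\begin{align}\label{two}
G=\sum_{i,j=0}^1\pi_i\pi_j^*\gamma_{ij}\geqslant|\pi_1^*-\pi_1|,
\qquad
\gamma_{ij}=\iint\sgn(y-x)\dd F_i(x)\dd F_j^*(y),
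\end{align}
with equality when $F_0$ and $F_1$ are point masses.
\end{proposition}

\begin{proof}
The symmetrizations of $y\sgn(y-x)$ and of $y|y-x|/(x+y)$ both equal $|x-y|/2$. This gives \eqref{id}. The equality in \eqref{two} follows because $F^*=\pi_0^*F_0^*+\pi_1^*F_1^*$. By Jensen's inequality, $G\geqslant\pi_0\pi_1|\mu_{F_1}-\mu_{F_0}|/\mu=|\pi_1^*-\pi_1|$, with equality for point masses.
\end{proof}

\begin{lemma}\label{extreme}
Let $I$ be an inequality index and let $b<\sup_{\cP}I$. There is $\eta>0$ such that $G(F)\geqslant1-\eta$ implies $I(F)>b$.
\end{lemma}

\begin{proof}
Choose $K$ with $I(K)>b$. By truncation and (I2), we may suppose that $K$ has compact support in $(0,\infty)$. Then $L_K(p)\geqslant\max\{cp,\,1-(1-p)/c\}$ for some $c\in(0,1)$. Take $\eta=c^2/2$ and $p_0=1-c/2$. If $G(F)\geqslant1-\eta$, then $(c/2)L_F(p_0)\leqslant\int_0^1L_F\leqslant c^2/4$, so $L_F(p_0)\leqslant c/2$. By convexity, $L_F(p)\leqslant cp$ on $[0,p_0]$ and $L_F(p)\leqslant1-(1-p)/c$ on $[p_0,1]$. Thus $L_F\leqslant L_K$, and (I1) applies.
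\end{proof}

\begin{lemma}\label{envelope}
Given $\kappa>0$ and $B\geqslant1$, there is $a>0$ such that $L_F\geqslant L_{H_a}$ whenever $X\sim F$ has mean one and $\E(X^{-\kappa}+e^{\kappa X})\leqslant B$.
\end{lemma}

\begin{proof}
Let $aY\sim H_a$, so that $Y$ has mean one. The Lorenz and convex orders agree for equal means. It therefore suffices to prove $\E(X-z)_+\leqslant\E(Y-z)_+$ for all $z>0$, and for each $z$ this is equivalent to $\E(z-X)_+\leqslant\E(z-Y)_+$.

Put $z_0=(2B)^{-2/\kappa}$. For all small $a$ and all $z\leqslant z_0$,
\[
\Prob(X\leqslant z)\leqslant Bz^\kappa\leqslant\tfrac12z^{\kappa/2}\leqslant\frac{e^{-a}(az)^a}{\Gamma(1+a)}\leqslant\Prob(Y\leqslant z).
\]
Integration gives the claim for $z\leqslant z_0$.

Now let $z\geqslant z_0$ and $\eta=z_0/4$. Since $\Prob(X>z_0)\geqslant1/2$, we have $\E\min(X,z)\geqslant2\eta$. Together with the exponential moment, this gives
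\[
\E(X-z)_+\leqslant\min\{1-2\eta,\ Be^{-\kappa z}/\kappa\}.
\]
A variable $W\sim H_{1+a}=H_a^*$ is stochastically larger than a unit exponential, so
\[
\E(Y-z)_+=\E(1-az/W)_+\geqslant(1-\eta)e^{-az/\eta}.
\]
Choose $z_1$ such that $Be^{-\kappa z}/\kappa\leqslant(1-\eta)e^{-\kappa z/2}$ for $z\geqslant z_1$. The claim holds once $a\leqslant\kappa\eta/2$ and $(1-\eta)e^{-az_1/\eta}\geqslant1-2\eta$.
\end{proof}

The last lemma gives the Cram\'er--Rao and van Trees inequalities \citep{GillLevit1995} in the form we need. Let $\sigma(\theta)=e^\theta/(1+e^\theta)$, so that $\sigma'=\sigma(1-\sigma)\leqslant1/4$.

\begin{lemma}\label{information}
Let $F_\theta\propto\nu_0+e^\theta\nu_1$, where $\nu_0,\nu_1$ are non-zero finite measures with finite first moments. For any adaptive design, define the \emph{offsets} $c_i=\log\{Z_{w_i}(\nu_1)/Z_{w_i}(\nu_0)\}$ and put
\[
J(\theta)=\sum_{i=1}^n\E_\theta[\sigma'(\theta+c_i)]\leqslant n/4 .
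\]
Every integrable estimator $T$ satisfies
\begin{align}\label{CR}
\Var_\theta(T)\geqslant\Big(\frac{\rm d}{{\rm d}\theta}\E_\theta T\Big)^2\Big/J(\theta).
\end{align}
If $T$ is bounded, $g$ is bounded with a bounded continuous derivative, and $\xi$ is a continuously differentiable probability density vanishing at $\pm\infty$, then
\begin{align}\label{VT}
\int\E_\theta[T-g(\theta)]^2\,\xi(\theta)\dd\theta\geqslant\frac{(\int g'\xi)^2}{\int J\xi+\int_{\{\xi>0\}}\xi'^2/\xi}.
\end{align}
\end{lemma}

\begin{proof}
Generate the $i$th draw by choosing a label $B_i\in\{0,1\}$, equal to $1$ with conditional probability $\sigma(\theta+c_i)$, and then sampling from the normalization of $w_i\dd\nu_{B_i}$. With the labels included, the likelihood ratio of $\theta$ to $0$ is $\prod_ie^{\theta B_i}(1+e^{c_i})/(1+e^{\theta+c_i})$. This ratio, its reciprocal and its derivative are bounded on compact sets of $\theta$, so we may differentiate under the expectation.

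The score $S_\theta=\sum_i\{B_i-\sigma(\theta+c_i)\}$ is a sum of martingale differences and has variance $J(\theta)$. Applying the Cauchy--Schwarz inequality to $({\rm d}/{\rm d}\theta)\E_\theta T=\E_\theta(TS_\theta)$ gives \eqref{CR}. Integration by parts gives $\int\E_\theta[(T-g)(S_\theta+\xi'/\xi)]\xi=\int g'\xi$, and the same inequality yields \eqref{VT}.
\end{proof}

\section{The main result}\label{sec:03}

Gamma mixtures do not distinguish between weights that agree almost everywhere. In this section such weights are identified.

\begin{theorem}\label{main}
Let $I$ be an inequality index. Suppose that, under a fixed design $(w_1,\ldots,w_n)$, some estimator $T$ satisfies $\E_F(T)=I(F)$ for all $F\in\cG$.
\begin{enumerate}
\item[(a)] Some $w_i$ is proportional to $x^s$ with $0<s\leqslant1$. In particular, no inequality index has an unbiased estimator on $\cG$ under ordinary random sampling, whatever the sample size.
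\item[(b)] If $I$ is bounded, the design contains an ordinary draw and a length-biased draw.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: only power weights matter.} For a finite set $A$ of shapes, write $\nu_\pi=\sum_{\alpha\in A}\pi_\alpha H_\alpha$, with $\pi\in[0,\infty)^A\setminus\{0\}$. Say that a list of weights $(v_1,\ldots,v_k)$ \emph{clears} $I$ if, for every $A$, the function $I(\nu_\pi)\prod_jZ_{v_j}(\nu_\pi)$ is a polynomial in $\pi$. This polynomial is then homogeneous of degree $k$.

For every positive multiple $\nu$ of a member of $\cG$, unbiasedness gives
\[
I(\nu)\prod_{i=1}^nZ_{w_i}(\nu)=\int T(x_1,\ldots,x_n)\prod_{i=1}^nw_i(x_i)\dd\nu(x_1)\cdots{\rm d}\nu(x_n),
\]
and the integral converges absolutely. Apply this to the image of $\nu_\pi$ under $x\mapsto cx$. Since $I$ is scale invariant, $(w_1(c\,\cdot),\ldots,w_n(c\,\cdot))$ clears $I$ for every $c>0$.

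Let $(v_1,\ldots,v_k)$ be a minimal sublist of $(w_1,\ldots,w_n)$ that clears $I$, and put $\Phi=I\prod_jZ_{v_j}$. Fix $j$ and $c$. By minimality there is a finite set $A_0$ on which $\Phi/Z_{v_j}$ is not a polynomial. Hence, on every $A\supset A_0$, the linear form $Z_{v_j}$ does not divide $\Phi$. On the other hand,
\[
\Phi\cdot\prod_iZ_{w_i(c\,\cdot)}=\Big(I\prod_iZ_{w_i(c\,\cdot)}\Big)\cdot\prod_lZ_{v_l}
\]
is an identity between products of polynomials. A non-zero linear form is prime, so $Z_{v_j}$ is proportional on $A$ to some $Z_{w_i(c\,\cdot)}$.

Take $A=A_0\cup\{1,\ldots,m\}$. One value of $i$ occurs for infinitely many $m$. For this $i$ and some $C>0$,
\[
\int_0^\infty\{v_j(x)-Cw_i(cx)\}x^{m-1}e^{-x}\dd x=0\quad\text{for all }m\geqslant1 .
\]
The Laplace transform of the function in braces is analytic in the right half-plane, and it vanishes at $1$ with all its derivatives. Thus $v_j=Cw_i(c\,\cdot)$ almost everywhere.

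It follows that the dilates of $v_j$ fall into at most $n$ classes of proportional functions. The set of $c$ for which $v_j(c\,\cdot)$ is proportional to $v_j$ is therefore a subgroup of finite index $q$ in the multiplicative group $(0,\infty)$. Every positive number is a $q$th power, so this subgroup is the whole group. Write $v_j(c\,\cdot)=\chi(c)v_j$. The function $\chi$ is multiplicative, and it is continuous because $\int_0^cv_j=c\chi(c)\int_0^1v_j$. Hence $\chi(c)=c^{s_j}$, and the same identity shows that $v_j$ is proportional to $x^{s_j}$. The growth condition on weights gives $0\leqslant s_j\leqslant1$. After rescaling the $v_j$,
\begin{align}\label{Phi}
\Phi(\nu)=I(\nu)\prod_{j=1}^kM_{s_j}(\nu),\qquad M_s(\nu)=\int x^s\dd\nu(x).
\end{align}

\emph{Step 2: a criterion for constancy.} Let $F\in\cG$ have rate $1$. For $t\geqslant0$, consider the addition of a very rich or a very poor class:
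\[
F^+_{\beta,t}=F+t\beta^{-1}H_\beta\quad(\beta\to\infty),
\qquad
F^-_{\beta,t}=F+tH_\beta\quad(\beta\to0).
\]
By \eqref{two}, the lower limits of their Gini coefficients are at least $t/(\mu_F+t)$ and $t/(1+t)$, respectively. Suppose that, for one of the two signs and along some sequence of $\beta$,
\begin{align}\label{blind}
I(F^\pm_{\beta,t})\to I(F)\quad\text{for every }t\geqslant0 .
\end{align}
Taking $t$ large and applying Lemma \ref{extreme}, we obtain $I(F)=\sup_\cP I$. If \eqref{blind} holds for every such $F$, then $I$ is constant on $\cG$ by scale invariance, which contradicts (I3). We show that this happens if either (a) or (b) fails.

\emph{Step 3: proof of (a).} Suppose that no $s_j$ is positive. By \eqref{Phi},
\[
R_\beta(u)=I(uF+(1-u)H_\beta),\qquad0\leqslant u\leqslant1,
\]
is a polynomial of degree at most $n$. Choose $\kappa>0$ smaller than $1/n$ and smaller than every shape in $F$. Let $\beta$ be large, let $u\leqslant\beta^{-\kappa}$, and let $X\sim uF+(1-u)H_\beta$. Its mean $\mu$ lies in $[\beta/2,\beta]$. Therefore
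\begin{align*}
\E(X/\mu)^{-\kappa}&\leqslant M_{-\kappa}(F)+\frac{\beta^\kappa\Gamma(\beta-\kappa)}{\Gamma(\beta)},\\
\E e^{\kappa X/\mu}&\leqslant\int e^{2\kappa x/\beta}\dd F(x)+\Big(1-\frac{2\kappa}\beta\Big)^{-\beta}.
\end{align*}
Both right-hand sides stay bounded as $\beta\to\infty$. By Lemma \ref{envelope}, (I1) and (I3), there is an $a$ not depending on $\beta$ such that $0\leqslant R_\beta\leqslant I(H_a)<\infty$ on $[0,\beta^{-\kappa}]$.

The polynomials $u\mapsto R_\beta(\beta^{-\kappa}u)$ thus have bounded coefficients, so $R_\beta'=O(\beta^{\kappa n})$ uniformly on $[0,1]$. Consequently
\[
I(F^+_{\beta,t})-I(F)=R_\beta\Big(\frac\beta{\beta+t}\Big)-R_\beta(1)=O(\beta^{\kappa n-1})\to0,
\]
which is \eqref{blind}.

\emph{Step 4: proof of (b).} Let $I$ be bounded, and suppose that no $s_j$ equals $1$. For $s<1$ we have $M_s(\beta^{-1}H_\beta)=\Gamma(\beta+s)/\Gamma(\beta+1)\to0$ as $\beta\to\infty$. Hence, for each $t$,
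\[
\Phi(F^+_{\beta,t})=D\,I(F^+_{\beta,t})+o(1),\qquad D=\prod_jM_{s_j}(F)>0 .
\]
The left-hand side is a polynomial in $t$ of degree at most $k$. Along a subsequence it converges at $t=0,\ldots,k$, and so it converges everywhere to a polynomial. This limit takes values in $[0,D\sup I]$ on $[0,\infty)$. It is therefore constant, with value $DI(F)$, and \eqref{blind} holds.

If no $s_j$ equals $0$, the same argument applies to $F^-_{\beta,t}$, since $M_s(H_\beta)=\Gamma(\beta+s)/\Gamma(\beta)\to0$ as $\beta\to0$ for $s>0$. Thus both $0$ and $1$ occur among the $s_j$.
\end{proof}

\begin{remark}
Finiteness in (I3) is needed. The functional $\E(X)\E(1/X)$ satisfies (I1) and (I2) and is the expected ratio of two ordinary draws, but it is infinite for the exponential distribution. Boundedness in (b) is also needed, since the expected ratio of two length-biased draws is the index $\E(X^2)/\mu^2$.
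\end{remark}

\section{The balanced design is minimax for the Gini coefficient}\label{sec:04}

We first show that the condition in Theorem \ref{main}(b) is sufficient for the Gini coefficient. Take $n_0\geqslant1$ ordinary and $n_1\geqslant1$ length-biased draws, and pool them into $\boldsymbol X=(X_1,\ldots,X_n)$. Let $e_k$ be the $k$th elementary symmetric polynomial, and let $\boldsymbol X_{-i}$ be the sample without $X_i$. Define
\begin{align}\label{new}
\widehat G_{n_0,n_1}=\frac1{n_0n_1}\sum_{1\leqslant i<j\leqslant n}|p_i-p_j|,
\qquad
p_i=\frac{X_i\,e_{n_1-1}(\boldsymbol X_{-i})}{e_{n_1}(\boldsymbol X)} .
\end{align}
The $p_i$ are the inclusion probabilities of rejective sampling \citep{Hajek1964}. For $n_1=1$, formula \eqref{new} reduces to \eqref{deltas}.

\begin{theorem}\label{umvu}
The estimator $\widehat G_{n_0,n_1}$ takes values in $[0,1]$ and is unbiased for $G$ on $\cP$. Among all estimators that are unbiased on $\cP$ under this design, it has the smallest variance at every $F$. With $r=\min(n_0,n_1)$ and $t>0$,
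\begin{align}\label{bounds}
\Var(\widehat G_{n_0,n_1})\leqslant\frac{G(1-G)}r,
\qquad
\Prob\big(|\widehat G_{n_0,n_1}-G|\geqslant t\big)\leqslant2e^{-2rt^2}.
\end{align}
\end{theorem}

\begin{proof}
List the observations in uniformly random order, and let $S$ be the set of positions of the length-biased ones. The joint law of $(S,\boldsymbol X)$ is proportional to $\prod_{i\in S}x_i\dd F^{\otimes n}(\boldsymbol x)$. Given $\boldsymbol X$, the set $S$ has probability $\prod_{i\in S}X_i/e_{n_1}(\boldsymbol X)$. This does not involve $F$, and $\Prob(i\in S\mid\boldsymbol X)=p_i$.

By \eqref{id}, the Mann--Whitney statistic
\[
U=\frac1{n_0n_1}\sum_{j\in S}\sum_{i\notin S}\sgn(X_j-X_i)=\frac1{n_0n_1}\sum_{j\in S}\sum_{i=1}^n\sgn(X_j-X_i)
\]
is unbiased. Since $p_j-p_i=(X_j-X_i)\,e_{n_1-1}(\boldsymbol X_{-i,-j})/e_{n_1}(\boldsymbol X)$, we have
\[
\E(U\mid\boldsymbol X)=\frac1{n_0n_1}\sum_{i<j}(p_j-p_i)\sgn(X_j-X_i)=\widehat G_{n_0,n_1}.
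\]

If $T$ is any unbiased estimator, then $D=\E(T-U\mid\boldsymbol X)$ is a symmetric function that does not depend on $F$, and $\int De_{n_1}\dd F^{\otimes n}=0$. For finitely supported $F$, this integral is a homogeneous polynomial in the masses, whose coefficients are positive multiples of the values of $D$. Thus $D\equiv0$, that is, $\E(T\mid\boldsymbol X)=\widehat G_{n_0,n_1}$. By Jensen's inequality, $\E\phi(\widehat G_{n_0,n_1})\leqslant\E\phi(T)$ for every convex $\phi$.

Finally, let $T$ be the average of $|X^*-X|/(X^*+X)$ over $r$ disjoint pairs, each made of one draw of either kind. By \eqref{id}, $T$ is an average of $r$ independent variables in $[0,1]$ with mean $G$. This gives the range and the variance bound. It also gives $\E\exp\{z(\widehat G_{n_0,n_1}-G)\}\leqslant\exp\{z^2/(8r)\}$ for real $z$ \citep{Hoeffding1963}, from which the tail bound follows.
\end{proof}

Call the design with $n_1=\lfloor n/2\rfloor$ and $n_0=n-n_1$ \emph{balanced}.

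\begin{theorem}\label{minimax}
Let $n\geqslant2$ and $r=\lfloor n/2\rfloor$, and let $\mathcal F\subset\cP$ contain all two-component members of $\cG$. With the minima taken over all fixed designs $w$ with $n$ draws,
\[
\min_{w,\,T}\ \sup_{F\in\mathcal F}\E_F(T-G)^2=\frac1{4(1+\sqrt r)^2},
\qquad
\min_{\substack{w,\ T\text{ unbiased}\\ \text{on }\mathcal F}}\ \sup_{F\in\mathcal F}\Var_F(T)=\frac1{4r}.
\]
The balanced design attains both minima, with the estimators $(\sqrt r\,\widehat G_{n_0,n_1}+1/2)/(\sqrt r+1)$ and $\widehat G_{n_0,n_1}$, respectively. If $n$ is even and $\mathcal F=\cP$, no other design attains either minimum, up to reordering the weights and multiplying them by constants.
\end{theorem}

The reason is that $G$ can be governed either by the population share of a poor class or by the income share of a small rich class, and no weight is informative about both. The next lemma turns this into a bound.

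\begin{lemma}\label{count}
Fix a design and an integer $r\geqslant1$. Consider a sequence, indexed by $\ell$, of families as in Lemma \ref{information}, whose offsets converge to $c_1,\ldots,c_n\in[-\infty,\infty]$. Let the estimands $g_\ell(\theta)\in[0,1]$ have uniformly bounded second derivatives and converge pointwise to $g=\sigma$ or to $g=1-\sigma$. Suppose that at most $r$ of the $c_i$ are finite.

Then, over these families, every estimator has supremum risk at least $1/\{4(1+\sqrt r)^2\}$, and every unbiased estimator has supremum variance at least $1/(4r)$. Unless exactly $r$ of the $c_i$ are zero, both bounds can be replaced by larger ones that do not depend on the estimator.
\end{lemma}

\begin{proof}
The hypotheses give $|g_\ell'(0)|\to1/4$. By \eqref{CR}, an unbiased estimator has supremum variance at least $1/\{16\sum_i\sigma'(c_i)\}$, where $\sigma'(\pm\infty)=0$. The sum is at most $r/4$, with equality only if $r$ of the $c_i$ are zero.

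For a general estimator we may assume $0\leqslant T\leqslant1$. Take $\xi\propto(\sigma')^a$ with $a>0$, under which $\sigma(\theta)$ has the Beta$(a,a)$ distribution. Then
\[
v:=\int\sigma'\xi=\frac a{2(2a+1)},\qquad\int\frac{\xi'^2}\xi=a^2\int(1-2\sigma)^2\xi=2av .
\]
By H\"older's inequality, $v(c):=\int\sigma'(\theta+c)\xi(\theta)\dd\theta\leqslant v$, with equality only for $c=0$, and $v(\pm\infty)=0$. Since $|(T-g_\ell)^2-(T-g)^2|\leqslant2|g_\ell-g|$, inequality \eqref{VT} and dominated convergence bound the supremum risk below by
\begin{align}\label{bayes}
\frac{v^2}{\sum_iv(c_i)+2av}\geqslant\frac v{r+2a}.
\end{align}
This inequality is strict unless $r$ of the $c_i$ are zero. For $a=\sqrt r/2$, its right-hand side is $1/\{4(1+\sqrt r)^2\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{minimax}]
By \eqref{bounds}, $\widehat G_{n_0,n_1}$ has variance at most $1/(4r)$. The shrunken estimator has risk at most
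\[
\frac{G(1-G)+(1/2-G)^2}{(1+\sqrt r)^2}=\frac1{4(1+\sqrt r)^2}.
\]

For the lower bounds, consider the two families of gamma mixtures proportional to
\begin{align}\label{families}
H_\ell+e^\theta H_{\ell^2}\qquad\text{and}\qquad H_\ell+e^\theta\ell^{-1}H_{\ell^2}.
\end{align}
As $\ell\to\infty$, the coefficients in \eqref{two} satisfy $\gamma_{00},\gamma_{11}\to0$, $\gamma_{01}\to1$ and $\gamma_{10}\to-1$. Hence $G=\pi_1^*-\pi_1+o(1)$. In the first family, $\pi_1=\sigma(\theta)$ and $\pi_1^*=\sigma(\theta+\log\ell)$, so $G\to1-\sigma(\theta)$. In the second, $\pi_1=\sigma(\theta-\log\ell)$ and $\pi_1^*=\sigma(\theta)$, so $G\to\sigma(\theta)$. Formula \eqref{two} also bounds the second derivatives of $G$ in $\theta$ uniformly.

Pass to a subsequence along which all offsets converge in $[-\infty,\infty]$. The two offsets of any one draw differ by $\log\ell$, so they cannot both have finite limits. One of the families therefore has at most $r$ finite limits, and Lemma \ref{count} applies to it.

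For uniqueness, let $n=2r$ and let $w$ attain one of the minima over $\cP$. Choose $y_\ell\to\infty$ such that $w_i(y_\ell)\to u_i$ and $w_i(y_\ell)/y_\ell\to u_i'$ in $[0,\infty]$ for every $i$. The sets $A=\{i:0<u_i<\infty\}$ and $A'=\{i:0<u_i'<\infty\}$ are disjoint. For any $x>0$, consider the families
\[
\delta_x+e^\theta\delta_{y_\ell}\qquad\text{and}\qquad\delta_x+e^\theta(x/y_\ell)\delta_{y_\ell}.
\]
As before, $G\to1-\sigma(\theta)$ in the first and $G\to\sigma(\theta)$ in the second. The limiting offsets are $\log\{u_i/w_i(x)\}$ and $\log\{xu_i'/w_i(x)\}$.

By the last assertion of Lemma \ref{count}, neither $A$ nor $A'$ has fewer than $r$ elements, so both have exactly $r$. The same assertion then forces all finite limits to be zero. Hence $w_i(x)=u_i$ for $i\in A$ and $w_i(x)=u_i'x$ for $i\in A'$, for every $x>0$.
\end{proof}

\begin{remark}
Under ordinary sampling, all offsets in the second family of \eqref{families} tend to $-\infty$. The left-hand side of \eqref{bayes} is then $1/\{4(2a+1)\}$, and we may let $a\to0$. So every estimator, bias-corrected or not, has supremum risk at least $1/4$ over two-component gamma mixtures, for every $n$. The constant $1/2$ does as well. This is an instance of the phenomenon of \citet{BS1956}.
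\end{remark}

We next consider the multivariate case, which \citet{VS2025} propose for further study. Let $F$ be a distribution on $(0,\infty)^d$ with finite means $\mu_1,\ldots,\mu_d$, and attach to each observation a coordinate $x_0=1$. The volume of the Lorenz zonoid \citep[see][]{KM1997} is
\[
G_d(F)=\frac{\E|\det\mathbf X|}{(d+1)!\,\mu_1\cdots\mu_d},
\]
where the $d+1$ rows of $\mathbf X$ are independent observations. For $d=1$ this is $G$. Weights now satisfy $0<w\leqslant C(x_0+\cdots+x_d)$.

\begin{theorem}\label{multi}
Let $n\geqslant d+1$. For the estimation of $G_d$ over all such $F$, both minimax formulas of Theorem \ref{minimax} hold with $r=\lfloor n/(d+1)\rfloor$. They are attained by taking $r$ draws with each of the weights $x_0,\ldots,x_d$.
\end{theorem}

\begin{proof}
Let row $j$ of $\mathbf Y$ be drawn with weight $x_j$, for $j=0,\ldots,d$. Averaging the density of $\mathbf Y$ with respect to $F^{\otimes(d+1)}$ over permutations of the rows gives $\per\mathbf Y/\{(d+1)!\,\mu_1\cdots\mu_d\}$, where $\per$ denotes the permanent. Hence $|\det\mathbf Y|/\per\mathbf Y$ lies in $[0,1]$ and has mean $G_d$. Averaging $r$ independent copies, and shrinking as before, gives the upper bounds.

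For the lower bounds, let $z_0=(1,\ldots,1)$, and for $j\geqslant1$ let $z_j$ be $z_0$ with coordinate $j$ replaced by $\ell^2$. If these points have masses $\omega_0,\ldots,\omega_d$ with sum $\Omega$, then
\[
G_d=\frac{\omega_0}\Omega\prod_{j=1}^d\frac{(\ell^2-1)\omega_j}{\Omega+(\ell^2-1)\omega_j}.
\]
Start from the masses $\bar\omega=(\ell,1,\ldots,1)$. Form family $0$ by multiplying $\bar\omega_0$ by $d\,e^\theta/\ell$, and family $j\geqslant1$ by multiplying $\bar\omega_j$ by $e^\theta/\ell$. In each family $G_d\to\sigma(\theta)$. The second derivatives are uniformly bounded, because $G_d\leqslant1$ and every numerator and denominator is affine in $e^\theta$ with non-negative coefficients.

Pass to a subsequence along which all offsets converge. Draw $i$ has a finite limiting offset in family $j$ only if
\[
\frac{w_i(z_j)\bar\omega_j}{\sum_{l\ne j}w_i(z_l)\bar\omega_l}\to\infty,
\]
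and this holds for at most one $j$. Some family thus has at most $r$ finite limits. Lemmas \ref{information} and \ref{count}, whose proofs do not use the dimension, finish the argument.
\end{proof}

\section{An unbiased two-stage design is optimal at every population}\label{sec:05}

We return to $d=1$. The influence function of the Gini coefficient and its mean absolute value are
\[
\psi_F(x)=\frac{\int|y-x|\dd F(y)-(\mu+x)G}\mu,\qquad\tau(F)=\int|\psi_F|\dd F .
\]
Note that $\int\psi_F\dd F=0$.

\begin{theorem}\label{adaptive}
\leavevmode
\begin{enumerate}
\item[(a)] Under any adaptive design with $n$ draws, an estimator $T$ that is unbiased for $G$ on $\cP$ satisfies $\Var_F(T)\geqslant\tau(F)^2/n$ for every $F\in\cP$.
\item[(b)] There is an absolute constant $C$ such that, for every $n\geqslant2$, some two-stage design and estimator $T$ satisfy
\[
\E_F(T)=G(F),\qquad\Var_F(T)\leqslant\frac{\tau(F)^2+Cn^{-1/5}\log n}n\qquad\text{for all }F\in\cP .
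\]
\item[(c)] We have $\sup_\cP\tau=16/27$. The minimax mean squared error over $\cP$, among all adaptive designs and all estimators, is $\{256/729+o(1)\}/n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose that $\tau(F)>0$. In Lemma \ref{information}, let $\nu_1$ and $\nu_0$ be the restrictions of $F$ to $\{\psi_F>0\}$ and to its complement. Differentiation of $g(\theta)=G(F_\theta)$ gives $g'(0)=\int\psi_F\dd\nu_1=\tau(F)/2$. Now use \eqref{CR} and $J\leqslant n/4$.

\medskip
(b) For bounded $n$ we use Theorem \ref{umvu} and enlarge $C$, so let $n$ be large. All implied constants below are absolute. Write $P=F$, $Q=F^*$ and $Ph=\int h\dd P$. Put
\[
a(x)=\int\sgn(y-x)\dd Q(y),\qquad b(y)=\int\sgn(y-x)\dd P(x).
\]
These functions are monotone and bounded by $1$. They satisfy
\begin{align}\label{psi}
Pa=Qb=G,\qquad\psi_F(x)=a(x)-G+\frac x\mu\{b(x)-G\}.
\end{align}

\emph{The procedure.} Let $\varepsilon=n^{-1/5}$ and $\ell=\lceil n^{4/5}\rceil$. In the first stage take $\ell$ ordinary and $\ell$ length-biased draws, with empirical distributions $\widehat P$ and $\widehat Q$. Let $\widehat a,\widehat b$ be the empirical versions of $a,b$, and let $\widetilde G=\widehat P\widehat a$.

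If $\widetilde G>1-2\varepsilon$, spend the remaining draws on the balanced design, and let $T$ be \eqref{new} computed from these draws alone.

Otherwise put $u(x)=x/(\widehat\mu+x)$, where $\widehat\mu>0$ is the unique solution of $\widehat Pu=\widehat Q(1-u)$. This is the estimating equation of \citet{Bennett1976}. Define
\begin{gather*}
f=\widehat a-\widetilde G,\qquad h=\widehat b-\widetilde G,\qquad\varphi=(1-u)f+uh,\\
\rho=|\varphi|+\varepsilon,\qquad\gamma=\widehat P\rho+\widehat Q\rho .
\end{gather*}
In the second stage take $\ell$ ordinary draws $X_i$, $\ell$ length-biased draws $Y_i$, and $n'=n-4\ell$ draws $W_j$ with weight $w(x)=(1+x/\widehat\mu)\rho(x)$. Let $\bar f$ and $\bar h$ be the averages of $f(X_i)$ and $h(Y_i)$, and let $U=\ell^{-2}\sum_{i,j}\sgn(Y_j-X_i)$. Set
\begin{align}\label{T}
T=U+\frac\gamma{n'}\sum_{j=1}^{n'}\frac{\varphi(W_j)-\{1-u(W_j)\}\bar f-u(W_j)\bar h}{\rho(W_j)} .
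\end{align}
In both cases $|T|=O(1/\varepsilon)$.

\emph{Unbiasedness.} The first case is covered by Theorem \ref{umvu}. In the second, put $\kappa=\mu/\widehat\mu$ and $Z=Pw=P\rho+\kappa Q\rho$. We have $(1-u)w/\rho=1$ and $uw/\rho=x/\widehat\mu$. Averaging \eqref{T} over the $W_j$ therefore gives
\[
T_0=U-\frac\gamma Z(\bar f-Pf)-\frac{\gamma\kappa}Z(\bar h-Qh).
\]
Thus $T$ has conditional mean $G$, whatever the outcome of the first stage.

\emph{Accuracy of the first stage.} Let $\delta=\varepsilon^2\sqrt{\log n}$ and $\eta=\delta/\varepsilon$. An empirical distribution function from $\ell$ draws has uniform error above $\delta$ with probability at most $2e^{-2\ell\delta^2}$ \citep{Massart1990}. So both first-stage errors are at most $\delta$, except on an event of probability at most $4n^{-2}$. That event contributes $O(\varepsilon^{-2}n^{-2})$ to the variance, and we now condition on a first stage outside it.

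The integrals of a function against $\widehat P-P$ and $\widehat Q-Q$ are then at most $\delta$ times its total variation. In particular, $\widehat a-a$, $\widehat b-b$ and $\widetilde G-G$ are uniformly $O(\delta)$. If $\widetilde G>1-2\varepsilon$, then $1-G\leqslant3\varepsilon$, and \eqref{bounds} gives conditional variance $O(\varepsilon/n)$.

In the other case $1-G\geqslant\varepsilon$. We have $Pu=\kappa Q(1-u)$ and $|Pu-Q(1-u)|\leqslant2\delta$. Moreover,
\[
Pu+Q(1-u)=\int\frac{x(\mu+\widehat\mu)}{\mu(x+\widehat\mu)}\dd P(x)\geqslant\int\min(1,x/\mu)\dd P(x)\geqslant1-G .
\]
The last step is Jensen's inequality, applied to $1-G=\mu^{-1}\iint\min(x,y)\dd P\dd P$. Hence $|\kappa-1|/(\kappa+1)\leqslant2\eta$, so $\kappa=1+O(\eta)$.

By \eqref{psi}, it follows that $\varphi=\psi_F/(1+x/\mu)+O(\eta)$ uniformly, and so $P\rho+Q\rho=\tau(F)+O(\eta)$. The total variation of $\rho$ is $O(1)$, which gives $\gamma=P\rho+Q\rho+O(\delta)$. Also $P\rho+Q\rho\geqslant2\varepsilon$ and $Z=(P\rho+Q\rho)\{1+O(\eta)\}$. We conclude that
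\begin{align}\label{gamma}
\gamma=\tau(F)+O(\eta),\qquad\gamma/Z=1+O(\eta),\qquad\gamma\kappa/Z=1+O(\eta).
\end{align}

\emph{The variance.} The statistic $T_0$ is a two-sample $U$-statistic. Up to constants, its two projections are $a-\gamma f/Z$ and $b-\gamma\kappa h/Z$. By \eqref{gamma}, each of these equals $G+O(\eta)$ uniformly. Its degenerate part is that of $U$, with variance at most $\ell^{-2}$. Therefore
\[
\Var(T_0)=O(\eta^2/\ell+\ell^{-2})=O(n^{-1}\varepsilon\log n).
\]
Each summand in \eqref{T} is at most $1+(|\bar f|+|\bar h|)/\varepsilon$ in absolute value. Since $Pf$ and $Qh$ are $O(\delta)$, we have $\E(\bar f^2+\bar h^2)=O(\delta^2+1/\ell)=O(\delta^2)$. Using $\gamma=O(1)$, we obtain
\[
\E(T-T_0)^2\leqslant\frac{\gamma^2\{1+O(\eta)\}}{n'}=\frac{\tau(F)^2+O(\eta)}n .
\]
The conditional variance of $T$ is the sum of these two quantities. This proves (b).

\medskip
(c) For Borel sets $A,B$ put $m_{AB}=\mu^{-1}\iint_{A\times B}\min(x,y)\dd F\dd F$. Let $B$ be the complement of $A$, and let $z=F(A)+F^*(A)\in[0,2]$. From $|x-y|=x+y-2\min(x,y)$ and $1-G=m_{AA}+2m_{AB}+m_{BB}$, we get
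\begin{align}\label{quad}
-\int_A\psi_F\dd F=(2-z)m_{AA}+2(1-z)m_{AB}-z\,m_{BB}.
\end{align}
The maximum of the left-hand side over $A$ is $\tau(F)/2$. We have $m_{AA}\leqslant F(A)F^*(A)\leqslant z^2/4$. We also have $m_{AB}^2\leqslant m_{AA}m_{BB}$, by the Cauchy--Schwarz inequality and $\min(x,y)=\int_0^\infty\mathbf 1_{\{t<x\}}\mathbf 1_{\{t<y\}}\dd t$.

If $z\geqslant1$, then \eqref{quad} is at most $(2-z)z^2/4\leqslant8/27$. If $0<z<1$, maximizing over $m_{BB}$ bounds it by
\[
\{2-z+(1-z)^2/z\}\,m_{AA}=m_{AA}/z\leqslant1/4 .
\]
Thus $\tau\leqslant16/27$. For $F\propto\delta_t+2\delta_1+t\delta_{1/t}$ and $A=\{1\}$, letting $t\to0$ gives $z\to4/3$, $m_{AA}\to4/9$ and $m_{AB},m_{BB}\to0$. Then \eqref{quad} tends to $8/27$, so the bound is sharp.

The upper bound on the minimax risk now follows from (b). For the lower bound, fix $F$ with $\tau(F)>0$ and use the family from (a). We may assume $0\leqslant T\leqslant1$. Apply \eqref{VT} with $\xi(\theta)=t^{-1}\cos^2\{\pi\theta/(2t)\}$ on $|\theta|\leqslant t=n^{-1/4}$. For every design and estimator, the supremum risk is at least
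\[
\frac{\{\tau(F)/2+o(1)\}^2}{n/4+\pi^2\sqrt n},
\]
where the $o(1)$ depends only on $F$. Multiply by $n$, let $n\to\infty$, and take the supremum over $F$.
\end{proof}

\section{Illustrative example}\label{sec:06}

The effect of a length-biased draw can be checked by hand. Take the Lindley distribution $F=\frac12H_1+\frac12H_2$, for which $F^*=\frac13H_2+\frac23H_3$, and let $n=2$. For independent $X\sim H_i$ and $Y\sim H_j$, the ratio $X/(X+Y)$ is independent of $X+Y$. Hence
\[
R_{ij}:=\E\left[\frac{|X-Y|}{X+Y}\right]=\frac{\E|X-Y|}{i+j}.
\]
Direct integration gives $R_{11}=R_{12}=1/2$, $R_{13}=9/16$ and $R_{22}=R_{23}=3/8$. The population value is $G=(2R_{11}+6R_{12}+4R_{22})/12=11/24$. With two ordinary draws, the estimator \eqref{deltas} has mean
\[
\tfrac14(R_{11}+2R_{12}+R_{22})=\tfrac{15}{32}\ne G .
\]
With one ordinary and one length-biased draw, the same formula has mean
\[
\tfrac16(R_{12}+R_{22})+\tfrac13(R_{13}+R_{23})=\tfrac{11}{24}=G .
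\]

\section{Concluding remarks}\label{sec:07}

We have shown that the bias found by \citet{VS2025} affects every estimator of every inequality index under ordinary sampling of gamma mixtures. For bounded indices, it can be removed in a fixed design only by combining ordinary and length-biased draws. For the Gini coefficient, that combination gives an unbiased estimator and finite-sample confidence intervals for every population with finite mean. An equal split is exactly minimax, and adaptation reduces the asymptotic minimax risk from $1/(2n)$ to $256/(729n)$.

Two limits of the model should be kept in mind. First, the number of draws is fixed. With an unbounded random number of draws, coupling methods can remove the bias of self-normalized estimators \citep{DJKW2024}. Second, the normalizing constants are unknown, so the lower bounds do not cover surveys that use known inclusion probabilities or register totals. It would be useful to find the optimal design when only a noisy proxy of income is available for selection, and to find the exact minimax risk for other indices.

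\begin{thebibliography}{99}

\bibitem[Atkinson(1970)]{Atkinson1970}
Atkinson, A. B. (1970). On the measurement of inequality. \emph{Journal of Economic Theory}, 2:244--263.

\bibitem[Bahadur and Savage(1956)]{BS1956}
Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics}, 27:1115--1122.

\bibitem[Baydil et~al.(2025)]{Baydil2025}
Baydil, B., de la Pe\~na, V. H., Zou, H., and Yao, H. (2025). Unbiased estimation of the Gini coefficient. \emph{Statistics and Probability Letters}, 222:110376.

\bibitem[Bennett(1976)]{Bennett1976}
Bennett, C. H. (1976). Efficient estimation of free energy differences from Monte Carlo data. \emph{Journal of Computational Physics}, 22:245--268.

\bibitem[Chotikapanich and Griffiths(2008)]{Chotikapanich2008}
Chotikapanich, D. and Griffiths, W. E. (2008). Estimating income distributions using a mixture of gamma densities. In \emph{Modeling Income Distributions and Lorenz Curves}, pages 285--302. Springer.

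\bibitem[Davidson(2009)]{Davidson2009}
Davidson, R. (2009). Reliable inference for the Gini index. \emph{Journal of Econometrics}, 150:30--40.

\bibitem[Deligiannidis et~al.(2024)]{DJKW2024}
Deligiannidis, G., Jacob, P. E., Khribch, E. M., and Wang, G. (2024). On importance sampling and independent Metropolis--Hastings with an unbounded weight function. arXiv:2411.09514.

\bibitem[Deltas(2003)]{Deltas2003}
Deltas, G. (2003). The small-sample bias of the Gini coefficient: results and implications for empirical research. \emph{Review of Economics and Statistics}, 85:226--234.

\bibitem[Gill and Levit(1995)]{GillLevit1995}
Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79.

\bibitem[Gill et~al.(1988)]{GVW1988}
Gill, R. D., Vardi, Y., and Wellner, J. A. (1988). Large sample theory of empirical distributions in biased sampling models. \emph{Annals of Statistics}, 16:1069--1112.

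\bibitem[Hajek and Kang(2022)]{HajekKang2022}
Hajek, B. and Kang, X. (2022). Maximum likelihood estimation of optimal receiver operating characteristic curves from likelihood ratio observations. arXiv:2202.01956.

\bibitem[H\'ajek(1964)]{Hajek1964}
H\'ajek, J. (1964). Asymptotic theory of rejective sampling with varying probabilities from a finite population. \emph{Annals of Mathematical Statistics}, 35:1491--1523.

\bibitem[Halmos(1946)]{Halmos1946}
Halmos, P. R. (1946). The theory of unbiased estimation. \emph{Annals of Mathematical Statistics}, 17:34--43.

\bibitem[Hesterberg(1988)]{Hesterberg1988}
Hesterberg, T. C. (1988). \emph{Advances in Importance Sampling}. PhD thesis, Stanford University.

\bibitem[Hodges and Lehmann(1950)]{HL1950}
Hodges, J. L. and Lehmann, E. L. (1950). Some problems in minimax point estimation. \emph{Annals of Mathematical Statistics}, 21:182--197.

\bibitem[Hoeffding(1963)]{Hoeffding1963}
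Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30.

\bibitem[Koshevoy and Mosler(1997)]{KM1997}
Koshevoy, G. and Mosler, K. (1997). Multivariate Gini indices. \emph{Journal of Multivariate Analysis}, 60:252--276.

\bibitem[Lahiri(1951)]{Lahiri1951}
Lahiri, D. B. (1951). A method of sample selection providing unbiased ratio estimates. \emph{Bulletin of the International Statistical Institute}, 33:133--140.

\bibitem[Massart(1990)]{Massart1990}
Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18:1269--1283.

\bibitem[Midzuno(1952)]{Midzuno1952}
Midzuno, H. (1952). On the sampling system with probability proportionate to sum of sizes. \emph{Annals of the Institute of Statistical Mathematics}, 3:99--107.

\bibitem[Vardi(1982)]{Vardi1982}
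Vardi, Y. (1982). Nonparametric estimation in the presence of length bias. \emph{Annals of Statistics}, 10:616--620.

\bibitem[Vardi(1985)]{Vardi1985}
Vardi, Y. (1985). Empirical distributions in selection bias models. \emph{Annals of Statistics}, 13:178--203.

\bibitem[Vila and Quintino(2026)]{VQ2026}
Vila, R. and Quintino, F. (2026). Exact finite-sample bias, variance, and MSE of normalized scale-invariant inequality indices under Gamma mixture models. arXiv:2610.05621.

\bibitem[Vila and Saulo(2025)]{VS2025}
Vila, R. and Saulo, H. (2025). Bias in Gini coefficient estimation for gamma mixture populations. arXiv:2503.00690.

\bibitem[Vila et~al.(2026a)]{VSQa}
Vila, R., Saulo, H., and Quintino, F. (2026a). Unbiased estimation of normalized scale-invariant indices under the Gamma distribution. arXiv:2606.22712.

\bibitem[Vila et~al.(2026b)]{VSQb}
Vila, R., Saulo, H., and Quintino, F. (2026b). Income inequality estimation with gamma mixtures. arXiv:2607.05763.

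\end{thebibliography}

\end{document}
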